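# A short proof of consistency for the jackknife estimator of mutual information over shrinking bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife estimator of mutual information (MI) maximizes a rank-based, leave-one-out kernel estimate over a range of bandwidths [Zeng X, Xia Y, Tong H (2018) *Proc Natl Acad Sci USA* 115:9956–9961]. Its consistency theorem says that, in total dimension $d$, it lies within $O_P(n^{-3/(d+3)})$ of an oracle estimator when MI is finite, and diverges almost surely when MI is infinite. This paper gives a short, self-contained proof for smooth, sufficiently decaying kernels. The rate is proved for positive copula densities with Lipschitz gradient, and for shrinking ranges that contain a bandwidth of order $n^{-1/(d+3)}$ and stay well above $(\log n/n)^{1/d}$. If the leading bias constant vanishes, the largest bandwidth is also taken to be $O(n^{-3/(4d+12)})$, a limit that cannot be improved in general. Divergence is proved for bounded marginal copula densities, under a lower bound on either the kernel or the probabilities of small cubes.

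mutual information | jackknifed estimation | ranks | U-statistics | uniformity in bandwidth

Kernel estimates of MI are sensitive to their bandwidths. Zeng, Xia, and Tong (1) address this by replacing the data with ranks, using one bandwidth in three leave-one-out density estimates, and maximizing over it. Their main result, Theorem 3 of ref. 1, is the consistency of the resulting estimator, JMI. A proof has to control the boundary of the unit cube, the dependence created by ranking, and the maximization. For two scalar variables, it must do so to an accuracy of $n^{-3/5}$, although each normalized rank has an error of order $n^{-1/2}$.

Related work falls into three groups. The first expands the logarithm of a kernel estimate to second order (2, 3). The closest work in this group is that of Hong and White (4), who analyze leave-one-out entropy measures of serial dependence through U-statistics, with a common bandwidth and also with ranks. The second group reduces bias by changing the estimator, through reflection at the boundary (5) or weighted ensembles (6). The third replaces the bandwidth search by another data-driven estimate of the copula density (7). The only earlier proof for JMI itself that I know of is in the SI Appendix of ref. 1.

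The proof below rests on three simplifications. First, each density estimate is expanded about the smoothed density, which separates the bias from the probabilistic argument. Second, the first-order effects of the boundary and of ranking are sums, over coordinates, of functions that do not depend on the copula. They cancel between the joint and marginal terms and never have to be evaluated. This extends the cancellation of boundary bias observed in ref. 1. Third, each bound is carried along with one derivative in the bandwidth, so that a variance estimate already controls the maximum. The probabilistic tools needed for the rate are then just Bernstein's inequality and the elementary variance bound for U-statistics.

The regularity conditions of ref. 1 appear only in its SI Appendix, which I was unable to consult. I prove the conclusions of its Theorems 2 and 3, in all dimensions and with the actual ranks, under the assumptions stated below. I cannot certify that the original conditions imply these assumptions, or compare the two proofs line by line.

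> **Significance.** JMI selects its bandwidth from the data, so its justification requires estimates that hold for many bandwidths at once. For smooth kernels and smooth positive copula densities, two elementary lemmas and a cancellation provide such estimates. They also show why the range of bandwidths needs an upper limit.

## MI and Its Jackknife Estimation

Let $\mathbf X\in\mathbb R^P$ and $\mathbf Y\in\mathbb R^Q$ have continuously distributed coordinates, and put $d=P+Q$. Applying to each coordinate its own distribution function gives $Z=(U,V)\in[0,1]^d$, whose law $\nu$ has uniform one-dimensional marginals. MI is the Kullback–Leibler divergence of $\nu$ from the product of the laws of $U$ and $V$. When they exist, $c$, $c_U$, and $c_V$ denote the densities of $Z$, $U$, and $V$, and $\ell=\log\{c/(c_Uc_V)\}$.

Let $Z_1,\dots,Z_n$ be independent copies of $Z$, with normalized ranks $Z^\star_{ik}=n^{-1}\#\{l:Z_{lk}\le Z_{ik}\}$. For a function $L$ on $\mathbb R$, write $L_h(t)=L(t/h)/h$ and $\mathbf L_h(x)=\prod_kL_h(x_k)$. Given a kernel $K$, set

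$$\hat c_i=\frac1{n-1}\sum_{j\ne i}\mathbf K_h(Z_i^\star-Z_j^\star),$$

and define $\hat c_{U,i}$ and $\hat c_{V,i}$ likewise from the coordinates of $U$ and $V$. For a set $\mathcal H_n$ of bandwidths, the objective function, the estimator, and the oracle of ref. 1 are

$$\hat I_3(h)=\frac1n\sum_i\log\frac{\hat c_i}{\hat c_{U,i}\hat c_{V,i}},\qquad \widehat{JMI}=\sup_{h\in\mathcal H_n}\hat I_3(h),\qquad \hat I_0=\frac1n\sum_i\ell(Z_i).$$

If some $\hat c_i$ vanishes, $\hat I_3(h)=-\infty$. For vectors, $|\cdot|$ is the maximum norm.

**Assumption 1.** $K$ is an even probability density with $K(0)>0$ and an absolutely continuous derivative, and $|K^{(j)}(t)|\le C(1+|t|)^{-4-j}$ for $j=0,1,2$.

**Assumption 2.** $\mathcal H_n$ is a nonempty, nonrandom subset of $[a_n,b_n]$, where $b_n\to0$ and $na_n^d/\log n\to\infty$.

**Assumption 3.** The density $c$ exists, is positive, and has a Lipschitz gradient on $[0,1]^d$.

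**Assumption 4.** The densities $c_U$ and $c_V$ exist and are bounded, and one of the following holds:

- (i) $K(t)\ge\theta e^{-t^2/\theta}$ for some $\theta>0$ and all $t$.
- (ii) There are $h_n\in\mathcal H_n$ with $np(\varepsilon h_n)/\log n\to\infty$ for every $\varepsilon>0$, where $p(r)=\inf_{z\in\operatorname{supp}\nu}\nu\{x:|x-z|\le r\}$.

Assumption 1 covers the Gaussian, biweight, and Student $t_3$ kernels, but not the uniform or Epanechnikov kernel. Assumption 4 is used only for infinite MI and does not require a joint density. Under Assumption 2, its part (ii) is automatic if $\nu$ has a density bounded away from zero.

## Asymptotics of the Estimation

**Expansion of the Objective Function.** Define

$$\mu_0(r)=\frac{\int_r^\infty sK(s)\,ds}{\int_{-r}^\infty K(s)\,ds},\qquad C_2=\int_0^\infty\mu_0^2\ \sum_{k=1}^d\int_{x_k\in\{0,1\}}(\partial_k\ell)^2c,\qquad C_3=\Big(\int_{\mathbb R}K^2\Big)^d.$$

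The integrals in the sum are over faces of the cube. Thus $C_2>0$ unless the normal derivative of $\ell$ vanishes on the whole boundary.

A remainder is called $O_P(s(h))$ *uniformly* if the supremum over $h\in[a_n,b_n]$ of its absolute ratio to $s(h)$ is $O_P(1)$. The same convention applies to $o_P$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*a) Under Assumption 3, uniformly,*

$$\hat I_3(h)-\hat I_0=B(h)-\frac{C_3+o_P(1)}{2nh^d}+O_P\Big(h\sqrt{\frac{\log n}{n}}\Big). \tag{1}$$

*Here $B$ is nonrandom, vanishes if $\mathbf X$ and $\mathbf Y$ are independent, and satisfies $B(h)=-C_2h^3/2+O(h^4)$. In particular, uniformly,*

$$\hat I_3(h)-\hat I_0=-\frac{C_2}{2}h^3-\frac{C_3}{2nh^d}+o_P\Big(h^3+\frac1{nh^d}\Big). \tag{2}$$

*b) Suppose that $c_U$ and $c_V$ are bounded away from zero and infinity, and that one of $U,V$ is a Lipschitz function of the other. Then, almost surely and uniformly,*

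$$\hat I_3(h)=\min(P,Q)\log(1/h)+O(1).$$

Eq. 2 and part b give the conclusions of Theorem 2 of ref. 1.

**Consistency of the Estimation.** Put $r_n=n^{-3/(d+3)}$. The next theorem gives the conclusions of Theorem 3 of ref. 1.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*a) Let Assumption 3 hold, and let $\mathcal H_n$ contain a bandwidth of exact order $n^{-1/(d+3)}$. If $C_2=0$, suppose also that $b_n=O(r_n^{1/4})$. Then*

$$\widehat{JMI}-\hat I_0=O_P\big(n^{-3/(P+Q+3)}\big).$$

*For independent $\mathbf X$ and $\mathbf Y$, the condition on $b_n$ can be relaxed to $b_n=O(r_n\sqrt{n/\log n})$.*

*b) If $MI=\infty$ and Assumption 4 holds, then $\widehat{JMI}\to\infty$ almost surely.*

For example, part a applies to $\mathcal H_n=[(\log^2n/n)^{1/d},\,n^{-3/(4d+12)}]$ for every copula satisfying Assumption 3. In part b, compactness gives $p(r)>0$ for every law and every $r>0$, so Assumption 4(ii) holds for bandwidths that decrease slowly enough. Hence $\sup_{h>0}\hat I_3(h)\to\infty$ almost surely whenever $MI=\infty$ and $c_U,c_V$ are bounded.

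**Range of the Bandwidth.** Ref. 1 also places a condition on the bandwidth. The following examples show that the upper limits used here cannot be removed.

**Proposition 1.** *Let Assumption 1 hold.*

*a) For $P=Q=1$, there is a copula satisfying Assumption 3 for which $\liminf_n\sup_{h>0}\hat I_3(h)>MI$ almost surely.*

*b) For $P,Q\ge2$, there is a copula satisfying Assumption 3 with the following property. If $\mathcal H_n=[a_n,b_n]$ satisfies Assumption 2 and $b_n/r_n^{1/4}\to\infty$, then $(\widehat{JMI}-\hat I_0)/r_n\to\infty$ in probability.*

Appendix sections A–D contain the whole proof of Theorem 2, including Theorem 1a. Section E proves Theorem 1b and Proposition 1, which that proof does not use.

## Discussion

The argument uses two features of JMI. Every coordinate is uniformly distributed, and every coordinate is smoothed in the same way in the numerator and the denominator. Together they remove the leading boundary bias, its random fluctuation, and the first-order error from ranking. No limit theorem for degenerate U-statistics, chaining argument, or approximation of the empirical copula process is needed. The rate result does not cover copula densities that vanish or are unbounded, such as those of correlated Gaussian variables.

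## Appendix

### A. Two lemmas

Assumptions 1 and 2 are in force, $n$ is large, and $C$ denotes constants independent of $n$, $h$, and the sample indices. Put

$$\lambda=\log n,\quad \rho=\frac1{nh^d},\quad \tau=\sqrt{\frac{\lambda}{nh}},\quad \delta_i=Z_i^\star-Z_i,\quad M(t)=(1+|t|)^{-4}.$$

Note that $\tau\to0$ uniformly in $h\ge a_n$.

A *block* is one of $Z,U,V$, and $\sum_\pm$ means the term for $Z$ minus those for $U$ and $V$. Within a block, $m$ is the dimension, $f$ the density, and $\hat f_i$ its estimate. Vectors are then restricted to the coordinates of that block, and integrals in $x,y$ are over $[0,1]^m$. Let $g(x)=\int\mathbf K_h(x-y)f(y)\,dy$. For $j=0,1,2$,

$$|K_h^{(j)}(t)|\le\frac{CM_h(t)}{(h+|t|)^j},\qquad \int_{\mathbb R^m}|u|^j\mathbf M_h(u)\,du\le Ch^j. \tag{3}$$

The first lemma combines a standard relative-deviation bound (8) with linearization of ranks, a device going back to ref. 9. Let $\nu_n$ be the empirical law of the $Z_i$.

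**Lemma 1.** *Almost surely, for all large $n$, the following hold for all boxes $D$, all indices, and all $h\in[a_n,1]$:*

$$|\nu_n(D)-\nu(D)|\le C\big\{\sqrt{\nu(D)\lambda/n}+\lambda/n\big\}, \tag{4}$$

$$|\delta_{ik}-\delta_{jk}|\le C\tau\,(h+|Z_{ik}-Z_{jk}|). \tag{5}$$

*For a block with bounded density, also, uniformly in $i$ and $h$,*

$$\tilde f_i:=\frac1{n-1}\sum_{j\ne i}\mathbf K_h(Z_i-Z_j)=g(Z_i)+o(1),\qquad \frac1{n-1}\sum_{j\ne i}\mathbf M_h(Z_i-Z_j)=O(1), \tag{6}$$

$$\hat f_i=\tilde f_i+T_i+O(\tau^2),\qquad T_i:=\frac1{n-1}\sum_{j\ne i}\nabla\mathbf K_h(Z_i-Z_j)\cdot(\delta_i-\delta_j)=O(\tau). \tag{7}$$

*Proof.* For fixed $D$, Bernstein's inequality gives

$$\Pr\big\{|\nu_n(D)-\nu(D)|>\sqrt{2\nu(D)t/n}+t/n\big\}\le2e^{-t}.$$

Take $t=(2d+3)\lambda$, sum over the at most $(n+1)^{2d}$ boxes with vertices on the grid of mesh $1/n$, and apply the Borel–Cantelli lemma. Every box lies between two grid boxes, the inner one possibly empty, whose probabilities differ by at most $2d/n$. This proves Eq. 4.

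Up to sign, $\delta_{ik}-\delta_{jk}$ is $(\nu_n-\nu)(D)$ for a slab $D$ of probability $|Z_{ik}-Z_{jk}|$. This gives Eq. 5.

For $L=K$ or $M$, write $L(t)=-\int_0^\infty1\{|t|\le r\}L'(r)\,dr$ in each coordinate. Then $h^m\mathbf L_h(x-\cdot)$ is a signed mixture of indicators of boxes with probabilities at most $Ch^m\prod_kr_k$. By Eq. 4,

$$\sup_x\Big|\int\mathbf L_h(x-\cdot)\,d(\nu_n-\nu)\Big|\le C\Big\{\sqrt{\frac\lambda{nh^m}}+\frac\lambda{nh^m}\Big\}=o(1).$$

Leaving out one observation costs $O(1/(nh^m))$, so Eq. 6 follows.

By Eq. 5, each $h+|u_k|$ changes by a factor $1+o(1)$ as $u$ moves along the segment from $Z_i-Z_j$ to $Z_i^\star-Z_j^\star$. By Eq. 3, the linear Taylor term of $\mathbf K_h$ is therefore at most $C\tau\mathbf M_h(Z_i-Z_j)$ in size, and the remainder at most $C\tau^2\mathbf M_h(Z_i-Z_j)$. Averaging over $j$ proves Eq. 7. ∎

The second lemma combines Hoeffding's variance calculation (10) with the one-dimensional Sobolev inequality. Let $\mathbb U[\Psi]$ be the average of $\Psi(Z_i,Z_j,Z_l)$ over ordered triples of distinct indices. For a random variable $F$ depending on $h$, put $\|F\|=\|F\|_{L^2}+\|h\partial_hF\|_{L^2}$. The functions considered below are bounded and Lipschitz in $h$ on $[a_n,b_n]$, uniformly in their other arguments. Thus $\partial_h$, defined almost everywhere, commutes with integration.

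**Lemma 2.** *Suppose that, for $r=1,2,3$, every conditional expectation of $\Psi_h(Z_1,Z_2,Z_3)$ given $r$ of its arguments has norm $\|\cdot\|$ at most $Ch^{\gamma_r}$. Put $s(h)=\sum_rn^{-r/2}h^{\gamma_r}$. Then, uniformly,*

$$\mathbb U[\Psi_h]=E\Psi_h+O_P\big(\sqrt\lambda\,s(h)\big).$$

*Proof.* A fraction $O(n^{-r})$ of the pairs of triples share exactly $r$ indices. The covariance of the corresponding terms is zero for $r=0$. For $r\ge1$ it is at most $Ch^{2\gamma_r}$, by conditioning on the shared variables and using the Cauchy–Schwarz inequality. Hence $\mathbb U[\Psi_h]$ and $\mathbb U[h\partial_h\Psi_h]$ have variance $O(s^2)$.

Let $G=(\mathbb U[\Psi_h]-E\Psi_h)/s$. Since $|hs'|\le Cs$, we have $E\{G^2+(hG')^2\}\le C$. Finally,

$$\sup_hG(h)^2\le G(b_n)^2+\int_{a_n}^{b_n}\{G^2+(hG')^2\}\frac{dh}h,$$

and the right side has expectation $O(\lambda)$. ∎

### B. The random part of Theorem 1a

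Assumption 3 holds in sections B and C. It implies the same properties for $c_U$ and $c_V$.

**Boundary weights.** For $t\in[0,1]$, put $\langle t\rangle=\min(t,1-t)$ and

$$w(t)=\int_0^1K_h(s-t)\,ds,\qquad \phi(t)=\int_0^1\frac{K_h(s-t)}{w(s)}\,ds-1.$$

Within a block, put $W(x)=\prod_kw(x_k)$ and $\beta=g/(Wf)-1$. For small $h$ we have $w\ge1/3$, so $g$ is bounded away from zero.

Write $F\preceq G$ if $|F|+|h\partial_hF|\le CG$. Such bounds can be added, multiplied, and integrated. Assumption 1 gives

$$\mathbf K_h\preceq\mathbf M_h,\qquad \partial_k\mathbf K_h(u)\preceq\frac{\mathbf M_h(u)}{h+|u_k|},$$

so $w$, $g$, and their reciprocals are $\preceq1$. Moreover,

$$g(x)-W(x)f(x)=\int\mathbf K_h(x-y)\{f(y)-f(x)\}\,dy\preceq h.$$

Consequently,

$$\beta\preceq h,\qquad \frac{f(y)}{g(x)}-\frac1{W(x)}\preceq h+|x-y|. \tag{8}$$

The tail bound on $K$ gives $1-w(t)\preceq(1+\langle t\rangle/h)^{-3}$. In the identity

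$$\phi(t)=\int_0^1K_h(s-t)\frac{1-w(s)}{w(s)}\,ds-\{1-w(t)\},$$

split the integral at $|s-t|=\langle t\rangle/2$ to obtain

$$\phi(t)\preceq(1+\langle t\rangle/h)^{-3}. \tag{9}$$

**Expanding the logarithm.** Let $\eta_i=\tilde f_i/g(Z_i)-1$, which is $o(1)$ by Eq. 6. Eq. 7 and the inequality $\tau|\eta_i|\le\sqrt h\,\eta_i^2+\tau^2/\sqrt h$ give, uniformly,

$$\log\frac{\hat f_i}{g(Z_i)}=\eta_i+\frac{T_i}{g(Z_i)}-\Big(\frac12+o(1)\Big)\eta_i^2+O\Big(\frac{\tau^2}{\sqrt h}\Big).$$

Define $\xi(s,t,u)=1\{u\le s\}-1\{u\le t\}-(s-t)$ and

$$A(x,y)=\frac{\mathbf K_h(x-y)}{g(x)}-1,\qquad R(x,y,z)=\sum_k\frac{\partial_k\mathbf K_h(x-y)}{g(x)}\,\xi(x_k,y_k,z_k).$$

The average of the $\eta_i$ is $\mathbb U[A]$. Also, $\delta_{ik}-\delta_{jk}$ is the average of $\xi(Z_{ik},Z_{jk},Z_{lk})$ over $l$, and omitting $l=i,j$ changes that average by $O(1/n)$. By Eqs. 3 and 6, the average of the $T_i/g(Z_i)$ is thus $\mathbb U[R]+O(1/(nh))$.

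Since $\sum_\pm\log W=0$ and $d\ge2$, it follows that

$$\hat I_3(h)-\hat I_0=\mathbb U[\Psi]-\sum\nolimits_\pm\Big(\frac12+o(1)\Big)\frac1n\sum_i\eta_i^2+O(\lambda\sqrt h\,\rho), \tag{10}$$

where

$$\Psi(x,y,z)=\sum\nolimits_\pm\big[\log\{1+\beta(x)\}+A(x,y)+R(x,y,z)\big].$$

Regard $x,y,z$ as independent observations. Averaging $A$ over $y$, or $R$ over $z$, gives zero. Therefore

$$E\Psi=B(h):=\sum\nolimits_\pm\int f\log(1+\beta).$$

Under independence, the joint $f$, $g$, and $W$ all factor, so $B=0$.

**The cancellation.** We claim that the conditional expectation of $\Psi$ given any one argument has norm $O(h)$. For $\log(1+\beta)$ this follows from Eq. 8. Only $E(A\mid y)$ and $E(R\mid z)$ remain.

In $E(A\mid y)=\int\mathbf K_h(x-y)f(x)/g(x)\,dx-1$, replace $f/g$ by $1/W$. The error is $\preceq h$, and the result is $\prod_k\{1+\phi(y_k)\}-1$. By Eq. 9, a product of two or more factors $\phi(y_k)$ has norm $O(h)$. Hence

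$$\Big\|E(A\mid y)-\sum_k\phi(y_k)\Big\|=O(h). \tag{11}$$

In $E(R\mid z)=\iint R(x,y,z)f(x)f(y)\,dx\,dy$, replace $f(y)/g(x)$ by $1/W(x)$. For fixed $u=x-y$, the integral of $|\xi(x_k,y_k,z_k)|$ over $x_k$ is at most $2|u_k|$. By Eq. 8, the error is

$$\preceq\sum_k\int_{\mathbb R^m}\frac{\mathbf M_h(u)}{h+|u_k|}\,|u_k|\,(h+|u|)\,du=O(h).$$

In the $k$th remaining term, integration over $y_l$ for $l\ne k$ cancels the factor $w(x_l)$ of $W$. Integration over those $x_l$ then turns $f$ into its $k$th marginal, which is $1$. Thus

$$E(R\mid z)-\sum_k\chi(z_k)\preceq h,\qquad \chi(u)=\int_0^1\!\!\int_0^1\frac{K_h'(s-t)}{w(s)}\,\xi(s,t,u)\,ds\,dt. \tag{12}$$

Neither $\phi$ nor $\chi$ depends on the block, and each coordinate occurs in $\sum_\pm$ once with each sign. The sums over $k$ in Eqs. 11 and 12 therefore cancel, which proves the claim.

Next, $A\preceq1+\mathbf M_h(x-y)$ gives $\|A\|^2=O(h^{-m})$. The mean of $\xi(x_k,y_k,z_k)^2$ over $z_k$ is at most $|x_k-y_k|$, which gives $\|R\|^2=O(h^{-m-1})$. As $d\ge2$, Lemma 2 applies with

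$$(\gamma_1,\gamma_2,\gamma_3)=(1,\tfrac12-d,-d). \tag{13}$$

Since $n^{-1/2}\le\sqrt h$, it yields

$$\mathbb U[\Psi]=B(h)+O_P(\mathcal E),\qquad \mathcal E=h\sqrt{\lambda/n}+\lambda\sqrt h\,\rho.$$

**The quadratic term.** We have the identity

$$\frac1n\sum_i\eta_i^2=\frac{\mathbb U[A^2]}{n-1}+\frac{n-2}{n-1}\,\mathbb U[A(x,y)A(x,z)].$$

The kernel $A(x,y)A(x,z)$ has mean zero and norm $O(h^{-m})$. Its conditional expectations given one or two arguments vanish, except for the one given $(y,z)$. That one is $\preceq1+(\mathbf M_h*\mathbf M_h)(y-z)$ and so has norm $O(h^{-m/2})$. The exponents in Eq. 13 apply again, and the second term is $O_P(\mathcal E)$.

For the first term, $h^mA^2\preceq1+\mathbf M_h(x-y)$. Lemma 2 with exponents $(0,-m/2,-m/2)$ gives $\mathbb U[h^mA^2]=h^mEA^2+o_P(1)$. By dominated convergence, as $h\to0$,

$$h^mEA^2=\iint\frac{h^m\mathbf K_h(x-y)^2f(x)f(y)}{g(x)^2}\,dy\,dx-h^m\longrightarrow\Big(\int_{\mathbb R}K^2\Big)^m.$$

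The first term is therefore $\{C_3+o_P(1)\}\rho$ for the joint block and $o_P(\rho)$ for the other two.

Finally, $\lambda\sqrt h\,\rho$ is $o(\rho)$ for $h\le\lambda^{-3}$ and $o(h/\sqrt n)$ for $h>\lambda^{-3}$. Substitution in Eq. 10 proves Eq. 1. ∎

### C. The bias in Theorem 1a

Since $\beta=O(h)$,

$$\int f\log(1+\beta)=\int f\beta-\Big(\frac12+O(h)\Big)\int f\beta^2.$$

**The linear term.** By Fubini's theorem,

$$\int f\beta=\int f(y)\prod_k\{1+\phi(y_k)\}\,dy-1,\qquad \int_0^1\phi=0.$$

As $\phi(t)=\phi(1-t)$, its integral over each half of $[0,1]$ also vanishes. Expand the product. Terms with one factor $\phi$ vanish because the marginals are uniform.

Consider a term containing $\phi(y_k)\phi(y_l)$, and let a superscript indicate that a coordinate has been moved to the nearer endpoint of $[0,1]$. Without changing the integral, we may replace $f(y)$ by

$$f(y)-f(y^k)-f(y^l)+f(y^{kl})=O(\langle y_k\rangle\langle y_l\rangle). \tag{14}$$

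Eq. 9 gives $\int_0^1\langle t\rangle|\phi(t)|\,dt=O(h^2)$. Hence $\int f\beta=O(h^4)$.

**The square.** Taylor's formula and Eq. 3 give

$$f(x)\beta(x)=\sum_k\mu(x_k)\,\partial_kf(x)+O(h^2),\qquad \mu(t)=\frac1{w(t)}\int_0^1(s-t)K_h(s-t)\,ds. \tag{15}$$

Because $K$ is even, $\mu(1-t)=-\mu(t)$, and for $t\le1/2$,

$$|\mu(t)|\le Ch(1+t/h)^{-2},\qquad \mu(t)=h\mu_0(t/h)+O(h^3).$$

Thus

$$\int_0^1|\mu|=O(h^2),\qquad \int_0^1\langle t\rangle\mu^2=O(h^4),\qquad \int_0^{1/2}\mu^2=h^3\int_0^\infty\mu_0^2+O(h^4). \tag{16}$$

On squaring Eq. 15, all cross terms contribute $O(h^4)$, so

$$\int f\beta^2=\sum_k\int\mu(x_k)^2(\partial_k\log f)^2f+O(h^4)=O(h^3).$$

For a coordinate $k$ of $U$, we have $\partial_k\log c=\partial_k\log c_U+\partial_k\ell$, and

$$E(\partial_k\ell\mid U=u)=\partial_k\int\frac{c(u,v)}{c_U(u)}\,dv=0.$$

The same holds for $V$. Consequently,

$$\sum\nolimits_\pm\int f\beta^2=\sum_{k=1}^d\int\mu(x_k)^2(\partial_k\ell)^2c+O(h^4)=C_2h^3+O(h^4).$$

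The last step uses Eq. 16 and the Lipschitz continuity of $(\partial_k\ell)^2c$. This proves $B(h)=-C_2h^3/2+O(h^4)$.

Eq. 2 now follows from Eq. 1, since

$$h^3+\rho\ge(h^3)^{3/5}(nh^2)^{-2/5}=hn^{-2/5}.\qquad∎$$

### D. Proof of Theorem 2

**Part a.** Evaluating Eq. 2 at the bandwidth of order $n^{-1/(d+3)}$ bounds $\widehat{JMI}-\hat I_0$ below by a quantity that is $O_P(r_n)$.

If $C_2>0$, then with probability tending to one the right side of Eq. 2 is negative throughout $[a_n,b_n]$. This gives the upper bound.

In every case, the middle term of Eq. 1 is negative throughout $[a_n,b_n]$ with probability tending to one. Hence

$$\widehat{JMI}-\hat I_0\le\sup_{h\le b_n}B(h)+O_P\big(b_n\sqrt{\lambda/n}\big).$$

The supremum is at most $Cb_n^4$, and is zero under independence. Both remaining assertions follow, because $r_n\ge n^{-3/5}$ implies $r_n^{1/4}\sqrt{\lambda/n}=o(r_n)$. ∎

**Part b.** Take $h=h_n$ from Assumption 4(ii), or any $h_n\in\mathcal H_n$ under 4(i). Fix $\theta\in(0,1)$ with $K\ge\theta$ on $[-\theta,\theta]$. Under 4(i), choose it small enough for that inequality too. Lemma 1 shows that all $\hat c_{U,i}$ and $\hat c_{V,i}$ are eventually at most $C$, almost surely.

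Partition $(0,1]^d$ into dyadic cubes of side $2^{-k_n}\in(\theta h/2,\theta h]$. Let $N_i$ be the number of rank points in the cube containing $Z_i^\star$. If $N_i\ge2$, then

$$\hat c_i\ge\frac{\theta^dN_i}{2nh^d}. \tag{17}$$

To handle $N_i=1$, let $e_i$ denote the distance from $Z_i^\star$ to the nearest other rank point.

- Under 4(ii), Eq. 4 eventually places another observation within $\theta h/2$ of every $Z_i$. Eq. 5 then gives $e_i\le\theta h$, and Eq. 17 still holds.
- Under 4(i), Eq. 17 holds with an extra factor $\exp\{-de_i^2/(\theta h^2)\}$. The open cubes of side $e_i$ centered at the $Z_i^\star$ are disjoint, so $\sum_ie_i^d\le2^d$. Thus $n^{-1}\sum_ie_i^2\le4n^{-2/d}=o(h^2)$, and the extra factors change the average logarithm by $o(1)$.

For a law $\pi$, let $S_k(\pi)=\sum_D\pi(D)\log\{2^{kd}\pi(D)\}$, summed over the dyadic cubes of side $2^{-k}$. By Jensen's inequality, $S_k$ is nondecreasing in $k$. If $\nu_n^\star$ is the empirical law of the rank points, then for fixed $k$ and all large $n$,

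$$\hat I_3(h_n)\ge S_{k_n}(\nu_n^\star)-C\ge S_k(\nu_n^\star)-C.$$

Eq. 4 gives $\max_i|\delta_i|\to0$, and the faces of the cubes are $\nu$-null. Hence $S_k(\nu_n^\star)\to S_k(\nu)$ almost surely.

It remains to see that $S_k(\nu)\to\infty$, an instance of the classical approximation of relative entropy by partitions (11). Otherwise, the dyadic histograms of $\nu$ would form a martingale bounded in $L\log L$. They would converge almost everywhere and in $L^1$ to a density $c$ of $\nu$, with $\int c\log c<\infty$ by Fatou's lemma. Then

$$MI=\int c\log c-\int c_U\log c_U-\int c_V\log c_V<\infty,$$

a contradiction. ∎

### E. Proofs of the complementary results

**Theorem 1b.** Suppose that $V$ is a Lipschitz function of $U$. Since $V$ has a density, $Q\le P$. By Lemma 1, the marginal estimates are bounded away from zero and infinity, and $\hat c_i\le Ch^{-Q}\hat c_{U,i}$.

With $\theta$ as in section D, the cube of radius $\theta h/2$ about $Z_i$ has probability at least $h^P/C$. By Eqs. 4 and 5, at least $nh^P/C$ other rank points lie within $\theta h$ of $Z_i^\star$. Hence $\hat c_i\ge h^{-Q}/C$, and taking logarithms proves the result. ∎

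**Proposition 1a.** As $h\to0$,

$$1+\phi(0)\to\int_0^\infty\frac{K(r)}{\int_{-\infty}^rK}\,dr=\log2.$$

Fix a small $h$ for which $\phi\not\equiv0$. For small $\varepsilon>0$, the function $c(u,v)=1+\varepsilon\phi(u)\phi(v)$ is a copula density satisfying Assumption 3, and $MI=O(\varepsilon^2)$.

Put $\psi(s)=w(s)^{-1}\int_0^1K_h(s-t)\phi(t)\,dt$, so that $\int\psi=\int\phi(1+\phi)=\int\phi^2$. By Lemma 1 and the strong law of large numbers, almost surely,

$$\hat I_3(h)\to\iint c(u,v)\log\{1+\varepsilon\psi(u)\psi(v)\}\,du\,dv=\varepsilon\Big(\int\phi^2\Big)^2+O(\varepsilon^2).$$

This exceeds $MI$ for small $\varepsilon$. ∎

**Proposition 1b.** Choose positive, smooth, nonconstant copula densities $c_U,c_V$ that equal $1$ near the boundaries of their cubes. As $P,Q\ge2$, one can take $1$ plus a small product of mean-zero bump functions. With $\Delta$ the Laplacian and $\varepsilon>0$ small, set

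$$c=c_Uc_V+\varepsilon q,\qquad q=\Delta c_U\,\Delta c_V.$$

This density satisfies Assumption 3 and has marginals $c_U,c_V$.

In each block, $\partial_kf$ vanishes near the faces $x_k\in\{0,1\}$. Eqs. 9 and 14 therefore give $\int f\beta=O(h^6)$, and Eq. 15 gives $\beta=O(h^2)$. At interior points, $f\beta/h^2\to\sigma^2\Delta f/2$, where $\sigma^2=\int t^2K(t)\,dt$. By dominated convergence,

$$\frac{B(h)}{h^4}\to-\frac{\sigma^4}8J(\varepsilon),\qquad J(\varepsilon)=\sum\nolimits_\pm\int\frac{(\Delta f)^2}f.$$

Put $s=\Delta c_U/c_U$ and $t=\Delta c_V/c_V$. These have mean zero, so $J(0)=0$. Both $q$ and $\Delta q$ integrate to zero over either block, so

$$J'(0)=\int\{2(s+t)\Delta q-(s+t)^2q\}=-2\int\frac{(\Delta c_U)^2}{c_U}\int\frac{(\Delta c_V)^2}{c_V}<0.$$

For small $\varepsilon>0$, it follows that $B(h)\sim\kappa h^4$ with $\kappa>0$. If $b_n/r_n^{1/4}\to\infty$, the other two terms of Eq. 1 are $o_P(b_n^4)$ at $h=b_n$. Thus $\widehat{JMI}-\hat I_0\ge\{\kappa+o_P(1)\}b_n^4$, and $b_n^4/r_n\to\infty$. ∎
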